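\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Sharp Asymptotic Limits on the Age of Information in a Decentralized
Network of Non-Preemptive Parallel Queues with Short Headers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Age of Information (AoI) in a network of $K$ parallel exponential
queues with packet losses and without preemption in service. Each packet
carries one of $L$ labels in place of a time stamp. The monitor observes only
delivery times and labels, and the queues do not report their state. Let $\nu$
be the largest sum of the service and loss rates of a queue. We prove that, for
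every $K$ and every routing, labeling and buffering policy, the average AoI is
at least $1/((4L+2)\nu)$, and at least $(1-o(1))/(L\nu)$ as $L\to\infty$. The
case $L=1$ explains why the upper bound of Doncel and Assaad for buffered
queues does not vanish when queues are added. We then find the exact
asymptotics for identical M/M/1/(N+1)* queues with $N\ge1$ and a sufficiently
fast source. If $L\to\infty$ and $K=L^{\gamma+o(1)}$ with $\gamma>2$, the
optimal average AoI is
$(1+o(1))\frac{\gamma-1}{\gamma-2}\cdot\frac1{L\nu}$. It is attained without
feedback, by uniform probabilistic routing and by sending each label in turn at
an exponentially growing rate.
\end{abstract}

\section{Introduction}

The Age of Information (AoI) is the time elapsed since the generation of the
update that a monitor currently holds \cite{KYG12}. It has become a standard
measure of timeliness in sensing and control systems; see the survey
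\cite{survey}.

Parallel servers are a natural way to reduce the AoI. Average ages have been
computed for the M/M/$\infty$ queue \cite{Kam16} and for parallel preemptive
servers \cite{Y18,JZW21}. Age-optimal scheduling is studied in \cite{BSS19},
and the age distribution in the Erlang loss system was obtained recently in
\cite{AU26}. Parallel servers reorder packets, and in all these works a stale
packet is recognized and cannot increase the age. Scheduling without knowledge
of the time stamps is considered in \cite{ZK25}, but the party that lacks this
knowledge is the scheduler.

Doncel and Assaad \cite{DA20} study $K$ queues that do not communicate and do
not know where the freshest update is. In their transition tables, every
delivered packet overwrites the monitor, even when it is stale. They prove an
upper bound on the average AoI for M/M/1/(N+1)* queues, which have $N$ waiting
places. For $N\ge1$, identical service rates $\mu$ and no losses, this bound
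stays above $N/\mu$ however many queues are used. Can a better routing policy
or a better monitor remove this floor? If not, how much information must a
packet carry in order to lower it?

In this paper, we answer both questions. We let each packet carry one of $L$
labels, that is, a header of $\log_2L$ bits. The monitor of \cite{DA20}
corresponds to $L=1$, and an exact time stamp to $L=\infty$. Service is
exponential and non-preemptive, and the monitor sees only delivery times and
labels. We write $\nu$ for the largest sum of the service and loss rates of a
queue. Table~\ref{tab:summary} collects the results.

\begin{table*}[t!]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
Regime & Lower bound on $\nu\Delta$ & Achievable $\nu\Delta$\\\hline
$L$ fixed & $1/(4L+2)$, for every $K$ &
$(1+o(1))/L$, for $L\ge2$ and $K\to\infty$\\\hline
$L\to\infty$, $\ln K/\ln L\to\infty$ & $(1-o(1))/L$ & $(1+o(1))/L$\\\hline
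$L\to\infty$, $\ln K/\ln L\to\gamma\in(2,\infty)$ &
$(1-o(1))\frac{\gamma-1}{\gamma-2}\cdot\frac1L$ &
$(1+o(1))\frac{\gamma-1}{\gamma-2}\cdot\frac1L$\\\hline
$K\to\infty$, $L\ge K^{1/2-o(1)}$ & $\frac23K^{-1/2}$ & $K^{-1/2+o(1)}$\\\hline
\end{tabular}
\caption{Average AoI $\Delta$ with $K$ queues and $L$ labels. The lower bounds
hold for every scheme of Definition~\ref{def:scheme}. The last column is for
identical M/M/1/(N+1)* queues with fixed $N\ge1$, fixed rates and a
sufficiently fast source.}
\label{tab:summary}
\end{table*}

Our first contribution is a lower bound of order $1/(L\nu)$ that does not
depend on $K$. It covers heterogeneous queues, arbitrary local buffer
management, packet replication, instantaneous feedback from the monitor, and
monitors that store every packet and choose among them afterwards. The second
contribution is a stronger lower bound when $K$ is polynomial in $L$. The third
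is a scheme without feedback that runs on identical buffered queues of
\cite{DA20}. It matches the lower bounds, including the leading constant, when
$L\to\infty$ and $\ln K/\ln L$ tends to a limit in $(2,\infty]$. Thus, with
enough queues, each header bit asymptotically halves the optimal AoI. To our
knowledge, no tradeoff between header size and AoI under packet reordering has
been established before.

The closest work on bounded headers concerns reliable transmission over
channels that lose and reorder packets. The protocol of \cite{Afek94} uses
bounded headers and sends enough new copies to outnumber the old ones in
transit. Mansour and Schieber \cite{MS92} show that bounded headers force an
exponential number of packets, even on a probabilistic channel. Our scheme
borrows the idea of outnumbering old packets. Those papers require that every
message be delivered in order, and they do not consider age. We also use the
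fact that memoryless delays hide which packet has just departed, which is the
principle of stop-and-go mixes \cite{KEB98}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:lower} presents
the lower bounds, and Section~\ref{sec:tight} gives the matching scheme and
the comparison with \cite{DA20}. We conclude in Section~\ref{sec:conclusion}.
The longer proofs are in the appendices.

\section{AoI and Packet Labels}
\label{sec:model}

We consider $n$ sources and $K$ single-server queues that are empty at time
$0$. We study source~$1$, and the words \emph{packet} and \emph{delivery} refer
to this source unless stated otherwise.

Server $j$ has a service clock and a loss clock. They are Poisson processes of
rates $\mu_j>0$ and $\theta_j\ge0$, and all clocks are independent. A packet of
any source that is in service leaves at the next ring of its server. It is
delivered if the service clock rings and lost if the loss clock rings. A ring
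at an idle server removes nothing. We denote the set of all rings by $\omega$
and put
\[
\nu=\max_j(\mu_j+\theta_j).
\]

Each packet that is sent carries a label in $\{0,\dots,L-1\}$. The
\emph{record} at time $t$ is the list of the times and labels of the deliveries
in $[0,t]$. A random element $\xi$, independent of $\omega$, contains the
generation times of the packets, the arrivals of the other sources at each
queue, and any shared randomness.

\begin{definition}
\label{def:scheme}
A \emph{scheme} consists of measurable causal rules of the following kind, all
of which may use $\xi$ and the time.
\begin{enumerate}
\item The source uses the record to decide which of the packets generated so
far to send, when, to which queues and with which labels. It sends finitely
many packets in finite time.
\item Each queue uses the record and its own arrivals and rings to decide what
to store, drop and start serving. It never interrupts a service.
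\item The monitor uses the record to select one entry of the record, and
\emph{displays} the corresponding packet.
\end{enumerate}
\end{definition}

In particular, the monitor does not see which queue delivered a packet, and it
does not infer the age from the payload. The age $\Delta(t)$ is $t$ minus the
generation time of the displayed packet, with $\Delta(t)=t$ if nothing is
displayed. For a nonnegative process $f$, we write
\[
\langle f\rangle=\limsup_{H\to\infty}\frac1H\int_0^H\E f(t)\,dt .
\]
The average AoI is $\Delta=\langle\Delta(t)\rangle$. With
$F(w)=\langle\one\{\Delta(t)<w\}\rangle$, Fatou's lemma gives
\begin{equation}
\Delta\ge\int_0^\infty(1-F(w))\,dw.
\label{eq:fatou}
\end{equation}

\begin{remark}
An M/M/1/(N+1)* queue with $N\ge1$ serves packets in FCFS order, and an arrival
that finds the buffer full replaces the last waiting packet \cite{DA20}. It
satisfies item~2. The single-source buffered system of \cite{DA20} is the
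scheme with $L=1$, probabilistic routing and a monitor that displays the last
delivery.
\end{remark}

We use the following standard result.

\begin{theorem}[{Mecke equation \cite[Thm 4.1]{LP17}}]
\label{thm:mecke}
If $\omega$ is a Poisson process with $\sigma$-finite intensity measure $m$ and
$f\ge0$ is measurable, then
\[
\E\sum_{x\in\omega}f(\omega,x)=\int\E f(\omega+x,x)\,m(dx),
\]
where $\omega+x$ denotes $\omega$ with the point $x$ added.
\end{theorem}

We apply it with $\xi$ held fixed. In all proofs, and in the propositions
below, we choose the time unit so that $\nu=1$. Hence $\mu_j\le1$, and each
server rings at rate at most~$1$.

\section{Lower Bounds on the Average AoI for an Arbitrary Routing System}
\label{sec:lower}

The first result holds for any number of queues. Up to an error term, it says
that the tail of the age is at least that of an exponential variable of rate
$L\nu$. Its proof is in Appendix~\ref{app:A}.

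\begin{theorem}
\label{thm:lower}
Let $\kappa=1+\min\{L,\sqrt{8L}\}$. For all $K$, $L$ and $w>0$, every scheme
satisfies
\begin{equation}
1-F(w)\ge e^{-L\nu w}-\kappa\nu w .
\label{eq:tail}
\end{equation}
Consequently,
\begin{equation}
\nu\Delta\ge\max\left\{\frac1{4L+2},\
\frac1L\Big(1-\frac{2+\ln^2L}{2\sqrt L}\Big)\right\}.
\label{eq:mean}
\end{equation}
\end{theorem}

When $K$ is only polynomial in $L$, the leading constant is larger. The proof
is in Appendix~\ref{app:B}.

\begin{theorem}
\label{thm:poly}
Let $2<\gamma<\infty$. Every sequence of networks and schemes with
$L\to\infty$ and $\limsup\ln K/\ln L\le\gamma$ satisfies
\[
\liminf L\nu\Delta\ge\frac{\gamma-1}{\gamma-2}.
\]
\end{theorem}

Informally, a label certifies freshness only while the number of packets in
service with that label grows quickly. The logarithm of this number can fall at
rate at most $\nu$, so its average upward speed is also at most $\nu$. The next
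two subsections make these statements precise.

\subsection{Growth of a Label}

For $s\le t$, let $V_\ell(s,t)$ be the sum of $\mu_j$ over the servers that, at
time $t$, are serving a packet of label $\ell$ whose service started at or
before $s$. We define
\begin{align*}
U_\ell(s,t)&=\ln(1+V_\ell(s,t)),\\
G_\ell(s,t)&=U_\ell(t,t)-U_\ell(s,t).
\end{align*}
The function $U_\ell(s,t)$ is nondecreasing in $s$, so $G_\ell\ge0$.

\begin{proposition}
\label{prop:growth}
For every label $\ell$ and every $w>0$, we have
$\langle G_\ell(t-w,t)\rangle\le w$ and
\[
\limsup_{m\to\infty}\frac1m\sum_{k=1}^m\E\,G_\ell((k-1)w,kw)\le w .
\]
\end{proposition}

\begin{proof}
Fix $s$. As $u$ grows, $V=V_\ell(s,u)$ changes only when a server $j$ counted
in it rings. This happens at rate at most $1$ for each such server, and it
lowers $\ln(1+V)$ by at most $\mu_j/(1+V-\mu_j)\le\mu_j/V$. These bounds sum to
$1$ over $j$. Therefore $\E U_\ell(s,t)\ge\E U_\ell(s,s)-(t-s)$, that is,
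\[
\E G_\ell(s,t)\le t-s+\E U_\ell(t,t)-\E U_\ell(s,s).
\]
Since $0\le U_\ell\le\ln(1+K)$, the last two terms telescope and vanish in both
averages.
\end{proof}

\subsection{Packets that the Monitor Cannot Distinguish}

Fix a window $(s,t]$ with $s\ge0$ and a \emph{horizon} $t^*\ge t$. A packet is
\emph{young} if its service starts after $s$. For $\tau\in(s,t]$, let
$Q_\ell(\tau)$ be the set of servers that are serving a packet of label $\ell$
just before $\tau$ and do not ring in $(\tau,t^*]$. We put
\[
C_\ell(\tau)=\sum_{j\in Q_\ell(\tau)}\mu_j,
\]
and we let $y_\ell(\tau)$ be the part of this sum due to young packets.

A delivery of label $\ell$ at time $\tau\in(s,t]$ is \emph{final} if its server
does not ring in $(\tau,t^*]$. Let $\mathcal D_\ell$ be the set of the times of
these deliveries. For $\tau\in\mathcal D_\ell$, we write $Q_\tau$, $C_\tau$ and
$y_\tau$ for $Q_\ell(\tau)$, $C_\ell(\tau)$ and $y_\ell(\tau)$. We denote by
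$(\tau,j)$ a ring of the service clock of $j$ at time $\tau$. For
$k\in Q_\tau$, let $\omega^{\tau,k}$ be obtained from $\omega$ by replacing the
ring at time $\tau$ with $(\tau,k)$.

\begin{proposition}
\label{prop:swap}
The configurations $\omega$ and $\omega^{\tau,k}$ give the same record up to
time $t^*$. Moreover, for every measurable $g\ge0$,
\begin{align}
\E\sum_{\tau\in\mathcal D_\ell}&g(\omega,\tau)\nonumber\\
&=\int_s^t\E\sum_{j\in Q_\ell(\tau)}\mu_j\,g(\omega+(\tau,j),\tau)\,d\tau
\label{eq:palm}\\
&=\E\sum_{\tau\in\mathcal D_\ell}\sum_{k\in Q_\tau}
\frac{\mu_k}{C_\tau}\,g(\omega^{\tau,k},\tau).
\label{eq:swap}
\end{align}
\end{proposition}

\begin{proof}
Let $j$ be the server that rings at $\tau$ in $\omega$. The two systems agree
before $\tau$, and both add the entry $(\tau,\ell)$ to the record. Servers $j$
and $k$ do not ring in $(\tau,t^*]$, so they add nothing more. As long as the
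records agree, the source and the queues other than $j$ and $k$ act identically
in both systems. Induction over the rings in $(\tau,t^*]$ proves the first
claim.

The set $Q_\ell(\tau)$ depends only on the history before $\tau$ and on the
rings after $\tau$, so adding $(\tau,j)$ does not change it. The added ring is
a final delivery of label $\ell$ exactly when $j\in Q_\ell(\tau)$. Hence
\eqref{eq:palm} is Theorem~\ref{thm:mecke}. Applying \eqref{eq:palm} to the
expression in \eqref{eq:swap} gives the same integral, because
$\sum_{j\in Q_\ell(\tau)}\mu_j=C_\ell(\tau)$.
\end{proof}

Let $\sigma$ be the delivery time of the packet displayed at time $t$, with
$\sigma=0$ if there is none, and let $J$ be its server. Let $\mathcal A$ be the
event that $\sigma>s$ and this delivery is final. Since $\sigma$ is determined
by $\xi$ and the record, \eqref{eq:swap} gives
\begin{equation}
\Prob(\mathcal A,\text{ displayed packet young})
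=\E\Big[\one_{\mathcal A}\frac{y_\sigma}{C_\sigma}\Big].
\label{eq:young}
\end{equation}

We need two relations between these quantities and $U_\ell$. At a
deterministic time $\tau\in(s,t]$ there is almost surely no ring. Then
$C_\ell(\tau)-y_\ell(\tau)=V_\ell(s,t^*)$ and $C_\ell(\tau)\le V_\ell(t,t^*)$.
Using $1-e^{-v}\le v$, we get
\begin{equation}
\frac{y_\ell(\tau)}{1+C_\ell(\tau)}\le U_\ell(t,t^*)-U_\ell(s,t^*).
\label{eq:fixed}
\end{equation}
At a time $\tau\in\mathcal D_\ell$, we have $V_\ell(s,t^*)\le C_\tau-y_\tau$.
Also $V_\ell(t,t^*)\ge C_\tau-1$, since all but one of the servers in $Q_\tau$
keep their packets until $t^*$. Thus
\begin{equation}
U_\ell(s,t^*)\le\ln(1+C_\tau-y_\tau),\quad U_\ell(t,t^*)\ge\ln C_\tau .
\label{eq:final}
\end{equation}

\begin{remark}
Identity \eqref{eq:young} says nothing about deliveries that are not final.
This matters for queues with buffers. A departure starts the service of the
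next packet, and the delivery of that packet can reveal which server was
involved. Most of Appendix~\ref{app:A} is devoted to bounding what the monitor
can gain in this way.
\end{remark}

\section{Tightness of the Lower Bounds}
\label{sec:tight}

We now consider $K$ identical M/M/1/(N+1)* queues with service rate $\mu$ and
loss rate $\theta$, so that $\nu=\mu+\theta$. The parameters $N\ge1$, $\mu$,
$\theta$ and $n$ are fixed.

\subsection{Exponentially Growing Streams}

We describe the scheme in the time unit $\nu=1$. Let
\begin{gather*}
z=\ln K,\qquad T=\ln\frac KL,\qquad \Gamma=\ln\frac{K}{L^2z^2},\\
\delta=\frac TL,\qquad \alpha=\frac\Gamma\delta,\qquad \beta=\alpha-1,\qquad
r=\frac{K}{2nz}.
\end{gather*}
Every source uses the following rules.
\begin{itemize}
\item By independent thinning, the source splits its Poisson updates into
streams $k=1,2,\dots$ and discards the rest. Stream $k$ has intensity
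$re^{-\beta(k\delta-t)}$ at times $t\in[0,k\delta]$, and zero afterwards.
\item A packet of stream $k$ receives the label $k\bmod L$. It is sent at once
to a queue chosen uniformly at random.
\item During $((k-1)\delta,k\delta]$, the monitor accepts the deliveries of
this source with label $k\bmod L$ and ignores the others. It displays the last
accepted packet.
\end{itemize}

While a stream grows, the ages of its packets in service are nearly exponential
with mean $1/\alpha$. Its label is accepted again one period $T$ later, and by
then its packets have almost all left. The following result is proved in
Appendix~\ref{app:C}.

\begin{theorem}
\label{thm:upper}
Fix $\epsilon>0$, and let $K\to\infty$ with $2\le L\le K^{1/2-\epsilon}$.
Suppose that the sources are independent Poisson processes of rate at least
$\nu K/\ln K$. Under the above scheme, every source has
\[
\Delta\le\frac{1+o(1)}{L\nu}\cdot\frac{\ln(K/L)}{\ln(K/L^2)} .
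\]
\end{theorem}

\subsection{The Optimal Average AoI}

Let $\Delta^*(K,L)$ be the infimum of the average AoI of a single Poisson source
on these queues, over all generation rates and all rules for the source and the
monitor in Definition~\ref{def:scheme}.

\begin{corollary}
\label{cor:opt}
(i) If $L\to\infty$ and $\ln K/\ln L\to\gamma\in(2,\infty]$, then
\[
L(\mu+\theta)\,\Delta^*(K,L)\to\frac{\gamma-1}{\gamma-2},
\]
where the limit is $1$ for $\gamma=\infty$.

(ii) If $K\to\infty$ and $L\ge K^{1/2-o(1)}$, then $L\Delta^*(K,L)\to\infty$
and $\nu\Delta^*(K,L)=K^{-1/2+o(1)}$.
\end{corollary}

\begin{proof}
In (i), the upper bound is Theorem~\ref{thm:upper}. The lower bound is
Theorem~\ref{thm:poly} for finite $\gamma$ and Theorem~\ref{thm:lower} for
$\gamma=\infty$.

In (ii), Theorem~\ref{thm:poly} applies with every $\gamma>2$, which gives the
first claim. The scheme may use only $\lfloor K^{1/2-\epsilon}\rfloor$ labels,
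for any $\epsilon>0$, so $\nu\Delta^*\le K^{-1/2+o(1)}$ by
Theorem~\ref{thm:upper}. For the converse, in any network the number of
services started by time $H$ is at most $K$ plus the number of rings. Hence
\begin{equation}
\big\langle\#\{\text{services started in }(t-w,t]\}\big\rangle\le Kw .
\label{eq:starts}
\end{equation}
Each service ends within time $w$ with probability at most $w$. Thus
$F(w)\le Kw^2$, and \eqref{eq:fatou} gives $\Delta\ge\frac23K^{-1/2}$.
\end{proof}

\subsection{AoI Comparison with \cite{DA20}}

For one source of rate $\lambda$, uniform routing and no losses, the upper
bound of \cite[Thm 2]{DA20} is
\begin{equation}
\frac N\mu+\frac1{K\mu}+\frac K\lambda .
\label{eq:DA}
\end{equation}
For $N\ge1$, Theorem~\ref{thm:lower} shows that every scheme without a header
has $\Delta\ge1/(6\mu)$. Hence, for every $K$, no such scheme improves on the
limit of \eqref{eq:DA} as $\lambda\to\infty$ by more than a factor $6(N+1)$.
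With $b\ge1$ header bits and $K\to\infty$, Theorem~\ref{thm:upper} replaces the
floor $N/\mu$ by $2^{-b}/\mu$, whatever the fixed value of $N$.

For $N=0$, the queues of \cite{DA20} preempt the packet in service, and
\eqref{eq:DA} tends to $1/(K\mu)$ with $L=1$. Our assumption of no preemption
therefore cannot be dropped. In that case, \cite{DA20} finds that knowing where
the freshest update is has negligible value when $\lambda$ is large. With
buffers, Theorem~\ref{thm:lower} and Corollary~\ref{cor:opt}(ii) show that the
ability to recognize fresh packets is worth a factor $K^{1/2+o(1)}$.

Finally, the bound of \cite{DA20} does not account for losses. In
Corollary~\ref{cor:opt}(i), losses \emph{reduce} the optimal AoI, by the
asymptotic factor $(\mu+\theta)/\mu$. They clear stale packets from the
servers, so that a label can be used again sooner.

\section{Conclusion}
\label{sec:conclusion}

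We studied decentralized exponential queues without preemption in service, when
the monitor sees only delivery times and one of $L$ labels. We showed that the
average AoI is at least of order $1/(L\nu)$ for any number of queues. For
identical M/M/1/(N+1)* queues with $N\ge1$, we found the leading constant of
the optimal AoI when $L\to\infty$ and $\ln K/\ln L\to\gamma>2$. We did not
determine the constant for fixed $L$. For $L\ge2$, our results place
$\inf_K\nu\Delta^*(K,L)$ between $1/(4L+2)$ and $1/L$, and it remains open
whether $1/L$ is the exact value.

\appendices

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:A}

Let $t\ge w$, $s=t-w$ and $t^*=t$, and write $G_\ell=G_\ell(s,t)$. We define
\[
\varepsilon_\tau=\frac{\min\{1,y_\tau\}}{C_\tau},\qquad
X_\ell=\sum_{\tau\in\mathcal D_\ell}\varepsilon_\tau .
\]
Let $Y$ be the sum of the two largest $X_\ell$, with $Y=X_0$ if $L=1$.

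\emph{Step 1: a bound on $Y$.} By \eqref{eq:palm}, for $u\in(s,t]$,
\begin{equation}
\E\sum_{\tau\in\mathcal D_\ell,\ \tau\le u}\frac1{C_\tau}\le u-s .
\label{eq:harm}
\end{equation}
In particular, $\E X_\ell\le w$.

Next we bound $\E X_\ell^2$. For $0\le y\le C$ we have
$\min\{1,y\}^2/C\le2y/(1+C)$, as one checks separately for $C\ge1$ and
$0<C<1$. By \eqref{eq:palm} and \eqref{eq:fixed},
\[
\E\sum_{\tau\in\mathcal D_\ell}\varepsilon_\tau^2
\le\int_s^t\E\frac{2y_\ell(\tau)}{1+C_\ell(\tau)}\,d\tau\le2w\,\E G_\ell .
\]
For the cross terms $\tau<u$, we apply \eqref{eq:palm} to the later delivery.
Let $\omega'=\omega+(u,j)$. The deliveries before $u$ are the same in $\omega$
and $\omega'$. If the one at $\tau$ is final in $\omega'$, then it is final in
$\omega$ and $Q_\tau(\omega')=Q_\tau(\omega)\setminus\{j\}$. Since
$\varepsilon_\tau\le\min\{1,1/C_\tau\}$, it follows that
\[
\varepsilon_\tau(\omega')\le\frac2{1+C_\tau(\omega')}\le\frac2{C_\tau(\omega)}.
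\]
Moreover, $\sum_{j\in Q_\ell(u)}\mu_j\,\varepsilon_u(\omega+(u,j))\le1$. Using
\eqref{eq:harm}, we obtain
\[
\E\sum_{\substack{\tau,u\in\mathcal D_\ell\\ \tau<u}}
\varepsilon_\tau\varepsilon_u\le\int_s^t2(u-s)\,du=w^2 .
\]
Thus $\E X_\ell^2\le2w\,\E G_\ell+2w^2$, and Proposition~\ref{prop:growth}
gives $\langle X_\ell^2\rangle\le4w^2$. We have $Y\le\sum_\ell X_\ell$ and
$Y^2\le2\sum_\ell X_\ell^2$. By the Cauchy--Schwarz inequality,
\begin{equation}
\langle Y\rangle\le\min\{L,\sqrt{8L}\}\,w=(\kappa-1)w .
\label{eq:Y}
\end{equation}

\emph{Step 2: deliveries that are not final.} Let $\mathcal B$ be the event
that $\sigma>s$ and $J$ rings in $(\sigma,t]$. We claim that
\begin{equation}
\Prob(\mathcal B)+\E[\one_{\mathcal A}\varepsilon_\sigma]\le w+\E Y .
\label{eq:leak}
\end{equation}
On $\mathcal B$, consider the last ring of $J$ up to time $t$. There are two
cases.

In the first case, this ring adds nothing to the record. It is then a loss, a
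delivery of another source, or a ring at an idle server. Deleting it leaves the
record up to $t$ unchanged, by the induction in the proof of
Proposition~\ref{prop:swap}. So $\sigma$ is unchanged, and $J$ is unchanged
because the deleted ring comes after $\sigma$. Hence a ring of server $j$ added
to $\omega$ can play this role only if $J(\omega)=j$. By
Theorem~\ref{thm:mecke}, this case has probability at most
\[
\int_s^t\sum_j(\mu_j+\theta_j)\,\Prob(J=j)\,d\tau\le w .
\]

In the second case, the ring is a final delivery at a time $\tau>\sigma$. We
apply \eqref{eq:swap} to the indicator that $s<\sigma<\tau$ and that the server
ringing at $\tau$ is $J$. Passing to $\omega^{\tau,k}$ preserves $\sigma$, and
it preserves $J$ when $\sigma<\tau$. The probability of this case is therefore
\[
\E\Big[\one\{\sigma>s\}\sum_\ell\sum_{\tau\in\mathcal D_\ell,\ \tau>\sigma}
\one\{J\in Q_\tau\}\frac{\mu_J}{C_\tau}\Big].
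\]
In a nonzero term, the packet that $J$ serves just before $\tau$ started at or
after $\sigma$, so it is young. Hence $\mu_J\le\min\{1,y_\tau\}$, and the term
is at most $\varepsilon_\tau$.

On $\mathcal A$ we also have $J\in Q_\sigma$. The left side of \eqref{eq:leak}
is thus at most
\[
w+\E\Big[\one\{\sigma>s\}\sum_\ell\sum_{\tau\in\mathcal D_\ell,\ \tau\ge\sigma}
\one\{J\in Q_\tau\}\,\varepsilon_\tau\Big].
\]
If $J\in Q_\tau$, then $\tau$ is at or after the last ring of $J$ up to time
$t$. The term at that ring involves one label. After that ring, $J$ serves at
most one packet, because there is no preemption. So at most two labels
contribute, and the double sum is at most $Y$. This proves \eqref{eq:leak}.

\emph{Step 3: conclusion.} If $\Delta(t)<w$, the displayed packet was generated
after $s$, so it is young and $\sigma>s$. By \eqref{eq:young},
\[
\Prob(\Delta(t)<w)\le\Prob(\mathcal B)
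+\E\Big[\one_{\mathcal A}\frac{y_\sigma}{C_\sigma}\Big].
\]
On $\mathcal A$, let $\ell$ be the displayed label. By \eqref{eq:final},
$e^{-G_\ell}\le(1+C_\sigma-y_\sigma)/C_\sigma$. If $y_\sigma\ge1$, this gives
$y_\sigma/C_\sigma\le1-e^{-G_\ell}+\varepsilon_\sigma$. If $y_\sigma<1$, the
same inequality holds because $y_\sigma/C_\sigma=\varepsilon_\sigma$. With
\eqref{eq:leak}, we get
\[
\Prob(\Delta(t)<w)\le\E\big[1-e^{-\sum_\ell G_\ell}\big]+w+\E Y .
\]
We average over $t$. Jensen's inequality, Proposition~\ref{prop:growth} and
\eqref{eq:Y} give $F(w)\le1-e^{-Lw}+\kappa w$, which is \eqref{eq:tail}.

Since $\kappa\le L+1$, we have $F(w)\le(2L+1)w$, and \eqref{eq:fatou} gives the
first bound in \eqref{eq:mean}. For the second, we use $\kappa\le4\sqrt L$ and
integrate \eqref{eq:tail} over $0\le w\le(\ln L)/(2L)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:poly}}
\label{app:B}

The idea is that a useful label must first grow by a factor of about $L$ to
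outnumber its stale packets, while its useful growth ends at a factor of about
$K/L$. A fraction $1/(\gamma-1)$ of its logarithmic growth is therefore wasted.

Passing to a subsequence, we may assume that $\Delta\le B/L$ for a constant
$B$, since otherwise there is nothing to prove. Fix $x>0$ and
$\eta\in(0,1/2)$, and let $w=x/L$. All $o(1)$ terms refer to $L\to\infty$.

We divide time into consecutive blocks of length $\eta$. For a time $t$, let
$(t_0,t^*]$ be its block. We use $t^*$ as the horizon and put $s=t-w$. We call
$t$ \emph{late} if $t\ge t_0+\eta^2$. Late times form a fraction $1-\eta$ of
all times, and they satisfy $s\ge t_0$ when $L$ is large. We write
$\langle f\rangle'=\langle\one\{t\text{ late}\}f\rangle$. For every
nondecreasing function $f$ on a block,
\begin{equation}
\int_{t_0+\eta^2}^{t^*}\big(f(t)-f(t-w)\big)\,dt\le w\big(f(t^*)-f(t_0)\big).
\label{eq:mono}
\end{equation}

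If $\sigma>s$ and $\mathcal A$ fails, then $J$ rings in $(\sigma,t]$ or in
$(t,t^*]$. By \eqref{eq:Y} and \eqref{eq:leak}, the first possibility has
average probability at most $\kappa w=o(1)$. The second has probability at most
$\eta$, since $J$ is determined by time $t$. Thus \eqref{eq:young} gives
\begin{equation}
F(w)\le2\eta+o(1)+\big\langle\one_{\mathcal A}\,y/C\big\rangle',
\label{eq:Fpoly}
\end{equation}
where $y=y_\sigma$ and $C=C_\sigma$. Let $a$ be the part of $C$ due to packets
whose service started at or before $t_0$.

\emph{Step 1: three negligible cases.} We show that each of the following
events contributes $o(1)$ to the last term of \eqref{eq:Fpoly}.

(a) $C<L^{1-\eta}$. We bound the term of the displayed packet by the sum over
all final deliveries. By \eqref{eq:palm} and \eqref{eq:fixed}, the contribution
at time $t$ is at most
\[
(1+L^{1-\eta})\,w\sum_\ell\E\big[U_\ell(t,t^*)-U_\ell(s,t^*)\big].
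\]
By \eqref{eq:mono} and Proposition~\ref{prop:growth} for blocks of length
$\eta$, its average is at most $(1+L^{1-\eta})Lw^2=o(1)$.

(b) $C>L^{\gamma-1+\eta}$. The quantity $y$ is at most the number of services
started in $(s,t]$. By \eqref{eq:starts}, the contribution is at most
$Kw/L^{\gamma-1+\eta}=o(1)$.

(c) $a/C>L^{\eta-1}$. As in \eqref{eq:young}, $\E[\one_{\mathcal A}\,a/C]$ is
the probability that $\mathcal A$ holds and the displayed packet started
service by $t_0$. At a late time, this implies $\Delta(t)\ge\eta^2$. Hence
$\langle\one_{\mathcal A}\,a/C\rangle'\le B/(\eta^2L)$. By Markov's inequality,
the contribution is at most $B/(\eta^2L^\eta)=o(1)$.

\emph{Step 2: the remaining case.} Let
\begin{gather*}
v_1=(1-2\eta)\ln L,\qquad v_2=(\gamma-1+\eta)\ln L,\\
\psi(v)=\min\{\max\{v,v_1\},v_2\}-v_1 .
\end{gather*}
Then $\psi$ is nondecreasing, and $0\le\psi(v)\le(1-v_1/v_2)v$ for $v\ge0$. On
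each block, we define the nondecreasing functions
\[
W_\ell(u)=\psi\big(U_\ell(u,t^*)-U_\ell(t_0,t^*)\big),
\]
and we put $Z(t)=\sum_\ell(W_\ell(t)-W_\ell(s))$. We have $W_\ell(t_0)=0$ and
$W_\ell(t^*)\le(1-v_1/v_2)G_\ell(t_0,t^*)$. By \eqref{eq:mono} and
Proposition~\ref{prop:growth},
\begin{equation}
\langle Z\rangle'\le(1-v_1/v_2)\,x .
\label{eq:Z}
\end{equation}

Suppose that $\mathcal A$ holds and that (a), (b) and (c) all fail. Let $\ell$
be the displayed label. Since $V_\ell(t_0,t^*)\le a$,
\[
0\le U_\ell(t_0,t^*)\le\ln(1+a)\le\ln(2CL^{\eta-1}).
\]
Consequently,
\[
v_1+\ln(L^\eta/2)\le\ln C-U_\ell(t_0,t^*)\le v_2 .
\]
Together with \eqref{eq:final}, this gives, for large $L$,
\begin{align*}
W_\ell(t)&\ge\ln C-U_\ell(t_0,t^*)-v_1,\\
W_\ell(s)&\le\max\{0,\ \ln(1+C-y)-U_\ell(t_0,t^*)-v_1\}.
\end{align*}
Therefore
\[
Z(t)\ge\min\Big\{\ln\frac{L^\eta}2,\ \ln\frac{C}{1+C-y}\Big\},
\]
which implies $y/C\le1-e^{-Z(t)}+L^{\eta-1}+2L^{-\eta}$.

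\emph{Step 3: conclusion.} By \eqref{eq:Fpoly}, \eqref{eq:Z} and Jensen's
inequality,
\[
F(x/L)\le1-e^{-(1-v_1/v_2)x}+2\eta+o(1).
\]
Letting $L\to\infty$ and then $\eta\to0$, we obtain
\[
\liminf\big(1-F(x/L)\big)\ge e^{-x(\gamma-2)/(\gamma-1)}
\]
for every $x>0$. By \eqref{eq:fatou}, $L\Delta\ge\int_0^\infty(1-F(x/L))\,dx$,
and Fatou's lemma completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:C}

We take $K$ large. The positive constants $c$, which may change from line to
line, and the constants in $O(\cdot)$ depend only on $n$, $N$, $\mu/\nu$ and
$\epsilon$.

We have $z/2\le T\le z$, $\Gamma\ge\epsilon z$ and $\alpha=L\Gamma/T\le L$.
Also $\alpha\ge3/2$. Indeed, $\alpha\ge2$ if $L\ge2/\epsilon$, while for
$2\le L<2/\epsilon$ we have $\Gamma/T\to1$. Hence
$\beta\delta\ge\Gamma/3\to\infty$. The streams of one source have total
intensity at most $r/(1-e^{-\beta\delta})\le2r\le K/z$, so the thinning is
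possible. The queues receive independent and identically distributed Poisson
inputs. The total intensity of each input, over all sources, is at most
$\rho=1/z$. By symmetry, it suffices to consider source~$1$.

\emph{Step 1: time in the system.} The number of packets of all sources in a
queue is dominated by that in a stationary M/M/1 queue with arrival rate $\rho$
and service rate $1$. An arrival therefore finds the server idle with
probability at least $1-\rho$. If it finds $m$ packets, it has left after $m+1$
rings, so its sojourn time is dominated by an exponential variable of rate
$1-\rho$. Thus the probability $p(\tau,u)$ that a packet sent at time $\tau-u$
is in service at time $\tau$ satisfies
\begin{equation}
(1-\rho)e^{-u}\le p(\tau,u)\le e^{-(1-\rho)u}.
\label{eq:p}
\end{equation}

\emph{Step 2: the ages of the packets with the accepted label.} Let $\tau\ge z$
lie in $((k-1)\delta,k\delta]$. Let $M(\tau)$ be the expected number of packets
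in service with label $k\bmod L$, and let $S(\tau)$ be the expected sum of
their ages.

At time $\tau-u$, the streams $k+iL$ with $i\ge0$ have total intensity
$Re^{-\beta u}$, for some $R\ge re^{-\beta\delta}$ that does not depend on $u$.
By \eqref{eq:p},
\[
M(\tau)\ge(1-\rho)(1-e^{-\alpha z})\,R/\alpha,
\]
and these streams contribute at most $R/(\alpha-\rho)^2$ to $S(\tau)$.

A stream $k-iL$ with $i\ge1$ stopped a time $d\in[iT-\delta,iT]$ before $\tau$.
Its contribution to $S(\tau)$ is at most
\begin{multline*}
r\int_0^\infty(d+u)\,e^{-\beta u-(1-\rho)(d+u)}\,du\\
=O\Big(\frac R\alpha\,iT\,e^{\Gamma-(1-\rho)iT}\Big),
\end{multline*}
where we used $r\le Re^{\beta\delta}$ and $(\beta+1)\delta=\Gamma$. We have
$\rho T\le1$, $T\to\infty$ and $Te^{\Gamma-T}\le1/(Lz)$. The sum over $i\ge1$
is therefore $O(R/(\alpha Lz))$. Since $\alpha\le L$,
\begin{equation}
\frac{S(\tau)}{M(\tau)}\le\frac{1+O(1/z)}\alpha .
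\label{eq:D}
\end{equation}

\emph{Step 3: the time since the last acceptance.} Let $t\ge3$. Let $h$ be the
time elapsed at $t$ since the last accepted delivery, with $h=t$ if there is
none. For $0<x\le1$, a given queue makes an accepted delivery in $(t-x,t]$ if
both of the following events occur.
\begin{itemize}
\item In $(t-3,t-2]$, it has no arrival of any source and at least $N+1$ rings.
It is then empty at time $t-2$.
\item In $(t-2,t]$, it has exactly one arrival, and the next ring is a service
ring at a time $\tau\in(t-x,t]$. The arrival occurs at $\tau-u$ with $u\le1$,
and it belongs to stream $\lceil\tau/\delta\rceil$ of source~$1$.
\end{itemize}
The probability that both occur is at least
\[
c\int_{t-x}^t\int_0^1\frac{re^{-\Gamma}}K\,e^{-\beta u}\,\mu e^{-u}\,du\,d\tau
\ge\frac{c\,zLx}K,
\]
because $re^{-\Gamma}=L^2z/(2n)$ and $1\le\alpha\le L$. These events depend
only on the arrivals and clocks of that queue in $(t-3,t]$. They are thus
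independent across queues and across disjoint intervals of length $3$. For
$x\le1$, this gives
\begin{equation}
\Prob(h>x)\le e^{-czLx}.
\label{eq:h}
\end{equation}
For $1<x\le t$, we use the events with window length $1$ at the times $t-3i$,
for $0\le i<\max\{1,\lfloor x/3\rfloor\}$. There are at least $x/6$ such times,
so \eqref{eq:h} holds for all $x>0$ with a smaller $c$. Hence
$\E h=O(1/(zL))$ and $\E e^h=1+O(1/z)$, uniformly in $t\ge3$.

\emph{Step 4: conclusion.} Let $m_\tau$ be the mean measure of the ages of the
packets counted in $M(\tau)$. It has mass $M(\tau)$ and first moment $S(\tau)$.
By Theorem~\ref{thm:mecke} and the independence of the queues, the time $\tau$
of the last acceptance and the age $u$ of that packet at delivery have the
joint law
\[
\mu\,q(\tau,u)\,\bar q(\tau)^{K-1}\,m_\tau(du)\,d\tau .
\]
Here $\bar q(\tau)$ is the probability that a given queue makes no accepted
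delivery in $(\tau,t]$. The factor $q(\tau,u)$ is the corresponding conditional
probability for the queue that delivers at $\tau$. With probability
$e^{-(t-\tau)}$ this queue does not ring in $(\tau,t]$, so
$e^{-(t-\tau)}\le q(\tau,u)\le1$. Given $\tau=t-h$, the mean of $u$ is
therefore at most $e^hS(\tau)/M(\tau)$.

If $h>t-z$, we simply use $\Delta(t)\le t\le h+z$. By \eqref{eq:D},
\[
\E\Delta(t)\le\E h+\frac{1+O(1/z)}\alpha\,\E e^h+z\,\Prob(h>t-z).
\]
The last term vanishes as $t\to\infty$ by \eqref{eq:h}. Hence
\[
\Delta\le\frac{1+O(1/z)}{\alpha}=\big(1+O(1/z)\big)\frac T{L\Gamma}.
\]
The result follows because $\Gamma=(1-o(1))\ln(K/L^2)$.\hfill$\square$

\end{document}
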